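# Polynomial Lower Bounds on the Number of Linear Solves for Randomized Quadratic and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Kapoor and Vaidya for convex quadratic programming minimizes the objective over a sequence of ellipsoids. Each minimization is done by solving systems $(B+M)z=y$, where $B$ is the Hessian. In the first part of this paper we consider all randomized algorithms whose only access to a real matrix $B$ is through exact solutions of such systems, with $M$ an arbitrary positive semidefinite matrix. We show that they need more than $n^{1/5}/(\ln n)^5$ solves to come within $0.5\%$ of the minimum over the nonnegative orthant in $R^n$. In the second part we prove the same bound for linear programming to accuracy $n^{-2}$. There the constraint matrix is accessed only through exact weighted least squares problems whose weights have polynomially bounded condition number.

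## 1. Convex Quadratic Programming

### 1.1. Introduction

We study the problem

$$\min\ f(x)=\tfrac12x^TBx-2c^Tx\qquad\text{s.t. } x\ge0,$$

where $x,c\in R^n$ and $B$ is positive definite. Let $f_0$ be the minimum value. Kapoor and Vaidya [11] reduce a problem of bit size $L$ to $O(nL\log n)$ local optimizations of $f$ over ellipsoids. Each of these is a search for a multiplier $\mu$, and each trial value costs one linear system with matrix $B+\mu G$, where $G$ describes the ellipsoid. Path following methods later brought the number of systems down to $O(\sqrt nL)$ [13]. We ask whether better ellipsoids, perhaps chosen at random, could make this number subpolynomial in $n$.

A *solve* takes a positive semidefinite matrix $M$ and a vector $y$, and returns $(B+M)^{-1}y$ exactly. A product $By$ also counts as a solve. The algorithm knows $c$, and learns about $B$ only through solves. It may be adaptive and randomized, and its other computations are free.

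**Theorem 1.** *For all large $n$ there are a unit vector $c$ and a random real positive definite matrix $B$, of condition number at most $n^{2/5}$, with the following property. Any algorithm that makes at most $n^{1/5}/(\ln n)^5$ solves has probability $o(1)$ of finding $x\ge0$ with $f(x)-f_0\le0.005\,(f(0)-f_0)$.*

A multiplier search over the range $2^{\pm O(L)}$, as in [11], takes $O(\log nL)$ solves. So any method that accesses $B$ through such local optimizations needs $\Omega(n^{1/5}/(\log^5n\,\log nL))$ of them. This holds for every choice of ellipsoids, inscribed or not.

Known iteration lower bounds concern particular families of interior point methods [2, 19]. Randomized lower bounds for quadratics are known when the oracle returns matrix-vector products [4, 7, 17, 18], but those instances are unconstrained and one solve finishes them. The bounds for ball and proximal oracles [1, 5] fix the norm and use objectives that are not quadratic. We know of no published polynomial lower bound in the present model.

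The optimum of our instance is a chain of sparse vectors, each obtained from the absolute value of its predecessor by centering and a random rotation. We show that one solve advances only $O(\log n)$ links along the chain. Hiding a chain goes back to Nemirovski and Yudin [14], and tracking the overlap with a planted vector is the method of [18]. The new difficulty is that one solve depends on all the links at once.

Sections 1.2 and 1.3 give the instance and reduce Theorem 1 to a statement about projections. Section 1.4 replaces exact answers by slightly noisy ones, and section 1.5 computes their likelihood. Sections 1.6 and 1.7 show that no algorithm can enter the chain in the middle. Section 1.8 bounds the progress from its known end.

### 1.2. A hidden chain

Throughout, $n$ is large, $\ell=\ln n$, and

$$K=\lceil n^{1/5}\ell^{-7/2}\rceil,\quad p=\frac1{10K},\quad g=\Big\lceil\frac{K\ell^{17}}{p^2}\Big\rceil,\quad d=\frac gp,\quad\delta=e^{-\ell^2},\quad\epsilon=10^{-4}.$$

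Then $2(K+1)d+K\le n$. We write $\Pi_X$ for the orthogonal projection onto a subspace $X$, and $P=I-\mathbf 1\mathbf 1^T/d$. Absolute values of vectors are taken entrywise.

A *pattern* is a vector in $\{0,\pm1\}^d$. Let $\omega_0$ be a fixed pattern with $g$ nonzero entries. Let $\omega_1,\dots,\omega_K$ be independent with law $\pi$, under which the entries are independent and equal $+1$ or $-1$ with probability $p/2$ each. A pattern is *regular* if it has between $(1-\epsilon)g$ and $(1+\epsilon)g$ nonzero entries. This fails with probability $e^{-\Omega(g)}$. Put

$$b_j=\frac{\omega_j}{\|\omega_j\|},\qquad a_{j+1}=\frac{P|\omega_j|}{\|P|\omega_j|\|},$$

reading $0/0$ as a fixed unit vector.

For unit vectors $a,b$, let $\psi_{a,b}$ be the density, relative to Haar measure on the orthogonal group $O(d)$, of a Haar matrix conditioned on $\|Ua-b\|\le\delta$. Given the patterns, draw $U_1,\dots,U_K$ independently, $U_j$ with density $\psi_{a_j,b_j}$. We call $U_j$ *link* $j$. Let

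$$U=\mathrm{diag}(U_1,\dots,U_K),\qquad W_0=\{(z,Uz):z\in R^{Kd}\}.$$

The reflection in $W_0$ is $R(z,y)=(U^Ty,Uz)$.

Finally draw an independent orthogonal matrix $O$ of order $2Kd$, with density proportional to $\exp(-n^{25}\|O-I\|_F)$, and put $W=OW_0$. A ball of radius $n^{-25}$ has Haar measure at least $e^{-O(n^2\ell)}$. Hence with probability $1-o(1)$,

$$\|O-I\|_F\le n^{-20}\quad\text{and all patterns are regular.}\tag{1}$$

A *projection* with positive definite weight $M$ takes a vector $y$ and returns the point of $W$ nearest to $y$ in the norm $\|x\|_M=(x^TMx)^{1/2}$. Both parts of the paper rest on the following theorem.

**Theorem 2.** *Fix a constant $C$. Suppose an algorithm makes at most $K/(5\ell)$ projections, with weights of condition number at most $n^C$, and outputs unit vectors $y_j\in R^d$ for $K/2\le j\le K$. Then with probability $1-o(1)$ all of them satisfy $|y_j^Tb_j|\le1/10$.*

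We shall use another form of a projection. Write $y=u+M^{-1}v$ with $u\in W$ and $v\perp W$, so that $u$ is the answer. Let $w=u+v$, and let $R_W$ be the reflection in $W$. Then

$$w=QR_Ww+h,\qquad Q=(I+M)^{-1}(I-M),\quad h=2(I+M)^{-1}My.\tag{2}$$

Knowing $u$ is the same as knowing the pair $w,R_Ww$. Every symmetric $Q$ with $\|Q\|<1$ and every $h$ arise in this way.

### 1.3. The quadratic program

The variables are $x_j^+,x_j^-\in R^d$ for $0\le j\le K$, scalars $t_1,\dots,t_K$, and enough dummy variables to make $n$ in all. Use the orthogonal coordinates

$$u_j=(x_j^+-x_j^-)/\sqrt2,\qquad v_j=(x_j^++x_j^-)/\sqrt2,$$

and define $Jx=(z,y)$ by

$$z_j=Pv_{j-1}+t_j\mathbf 1/\sqrt d,\qquad y_j=u_j\qquad(1\le j\le K).$$

Then $JJ^T=I$. Let $c$ have $u_0=b_0$ and all other coordinates zero, so that $Jc=0$. With $\rho=1-p$ put

$$\hat R=\rho J^TR_WJ,\qquad B=(I-\hat R)(I+\hat R)^{-1}.$$

The eigenvalues of $B$ lie in $[p/2,2/p]$, so its condition number is at most $400K^2\le n^{2/5}$.

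**Proof of Theorem 1 from Theorem 2.** Write the unknown of a solve as $(I+\hat R)w$. The system becomes $w=Q\hat Rw+h$, where $h$ is known and $Q$ is a known symmetric matrix with $\|Q\|\le1$. A product with $B$ is the case $Q=-I$. Now

$$Jw=(\rho JQJ^T)R_W(Jw)+Jh.$$

By (2) this is one projection, with weight of condition number at most $4/p^2$. Its answer determines $w$ and $\hat Rw$. So Theorem 2 applies to the algorithm.

We find the optimum by the modulus transformation [3]. Let $\chi$ be the fixed point of the contraction $\chi\mapsto\hat R|\chi|+c$, and let $x^*=|\chi|+\chi$. Multiplying by $I+\hat R$ and using $\hat Rc=0$ shows that $Bx^*-2c=|\chi|-\chi$. This vector is nonnegative and orthogonal to $x^*$. Thus $x^*$ is optimal and $f_0=-c^Tx^*$.

Assume (1). Let $\nu_j\le2p$ be the fraction of nonzero entries of $\omega_j$, so that $P|b_j|=\sqrt{1-\nu_j}\,a_{j+1}$. Put

$$\gamma_0=1,\qquad\gamma_{j+1}=\rho\sqrt{1-\nu_j}\,\gamma_j.\tag{3}$$

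Every $\gamma_j$ is at least $0.8$. The vector with $u_j=\gamma_jb_j$ and all other coordinates zero satisfies the fixed point equation up to an error $n^{-18}$. It is therefore within $n^{-17}$ of $\chi$. Hence $u_j(x^*)=\gamma_jb_j+O(n^{-17})$ and $f_0=-1+o(1)$.

Let $x\ge0$ be the output, and apply Theorem 2 to the directions of the vectors $u_j(x)$. With probability $1-o(1)$ we get $\|u_j(x)-\gamma_jb_j\|^2\ge0.99\gamma_j^2$ for all $j\ge K/2$. Then $\|x-x^*\|^2\ge0.3K$, and

$$f(x)-f_0\ge\frac p4\|x-x^*\|^2\ge0.0075.\qquad\blacksquare$$

### 1.4. Replacing exact answers by noisy ones

A *noisy query* is a pair $(Q,h)$ with $\|Q\|\le1-n^{-C'}$ and $\|h\|\le1/\delta$, where $C'$ is a constant. A fresh standard Gaussian vector $\xi$ is drawn, and the answer is the pair $w,Rw$, where

$$w=QRw+h+\xi.$$

Here $R$ is the reflection in $W_0$. The query is *moderate* if $\|h\|\le n^{C'}$.

**Lemma 1.** *For a suitable $C'$, the algorithm of Theorem 2 can be simulated with the same number of moderate noisy queries. For every $U$, the law of its output changes by $o(1)$ in total variation.*

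**Proof.** Fix $U$ and the coins of the algorithm. Scale each weight to have norm one. Measure the distance between subspaces by $\|\Pi_W-\Pi_{W'}\|_F$.

We first describe the law of $W$ given the answers so far. Let $V_+$ and $V_-$ be the spans of the vectors $u$ and $v$ in these answers. The consistent subspaces form the Grassmannian $\mathcal G=\{W:V_+\subseteq W\perp V_-\}$. For a weight $M$, the $M$-isometries that fix $V_++M^{-1}V_-$ pointwise act transitively on $\mathcal G$. Call the invariant probability measure *$M$-uniform*.

Its density relative to the $I$-uniform measure is proportional to $\det(X^TMX)^{-m/2}$, where $X$ is an orthonormal basis of $W$ and $m=\dim V_-^\perp-\dim V_+$ [6]. The logarithm of this density is $n^{O(1)}$-Lipschitz. By invariance, the $M$-uniform measure conditioned on a projection with weight $M$ is $M$-uniform on the smaller Grassmannian.

The initial log density of $W$ is $O(n^{25})$-Lipschitz. At each projection we pass to the $M$-uniform measure, condition, and pass back. This adds $n^{O(1)}$ to the Lipschitz constant. So the conditional log density is always $n^{O(1)}$-Lipschitz, with an exponent depending only on $C$.

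The simulator draws $O$ itself. It keeps a matrix $S$, initially $O$, and pretends that $W=SW_0$. Let $(M,y)$ be the next request. The projection of any vector in $V_++M^{-1}V_-$ is already known. So we may assume that $y$ is $M$-orthogonal to this space and $\|y\|_M=1$.

The simulator makes the noisy query that (2) assigns to the weight $S^TMS$ and the vector $n^{C_1}S^{-1}y$, for a large constant $C_1$. This reveals the vector

$$y+\tfrac12n^{-C_1}(S+M^{-1}S^{-T})\xi$$

together with its exact projection onto $SW_0$. Reduce and normalize this vector in the same way, obtaining $\tilde y$. Let $\Gamma$ be the $M$-rotation in the plane of $y$ and $\tilde y$ that takes $\tilde y$ to $y$. The simulator replaces $S$ by $\Gamma S$ and returns $\Gamma$ times the projection of $\tilde y$. All answers so far are exact for the new subspace.

Since $O\xi$ is a standard Gaussian vector independent of $O$, the law of $\Gamma$ depends only on the earlier answers and rotations. Unless $\|\xi\|>n$, in which case the simulator stops, we have $\|\Gamma-I\|\le n^{O(1)-C_1}$. Also $\Gamma$ preserves the $M$-uniform measure. Hence applying $\Gamma$ changes the true conditional law of $W$ by at most $n^{-2}$ in total variation, if $C_1$ is large.

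Compare the simulation with the real run, in which the same rotations are generated but not applied. By induction, after $i$ steps the joint laws of answers, rotations and current subspace differ by $O(in^{-2})$. The matrix $S$ stays within $o(1)$ of $O$, so all queries are moderate for a suitable $C'$. ∎

From now on all queries are noisy, and implied constants may depend on $C'$.

### 1.5. The likelihood of a transcript

Let $E$ be the experiment of section 1.2. For $s\ge1$, let $E_s$ be the experiment in which $U_1,\dots,U_s$ are arbitrary fixed orthogonal matrices, known to the algorithm, while $\omega_s,\dots,\omega_K$ and $U_{s+1},\dots,U_K$ are drawn as before. In either experiment the random patterns are called *hidden*.

We fix the coins of the algorithm. Its *transcript* $\tau$ is the list of its answers. Let $Z_j\subseteq R^d$ be the span of the $z_j$-components of all vectors $w$ and $Rw$ in $\tau$, and let $Y_j$ be the span of their $y_j$-components. Then $Y_j=U_jZ_j$, and $\tau$ determines $U_j$ on $Z_j$. The *overlap* at link $j$ is

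$$\alpha_j=\max\{\|\Pi_{Z_j}a_j\|^2,\ \|\Pi_{Y_j}b_j\|^2\}.$$

The two norms differ by at most $\delta$. For fixed links, and for $j=K+1$, we set $Z_j=Y_j=\{0\}$ and $\alpha_j=0$. Define

$$\phi_k=\frac{k\ell^4}g,\qquad\bar\alpha=\frac p{\ell^4},\qquad t=d\phi_K=\frac{K\ell^4}p,\qquad k_1=\lceil4t\ell^4\rceil.$$

Then $\phi_{k_1}=O(\bar\alpha/\ell)$ and $k_1\ell^3\le g$. In sections 1.5 to 1.7 the algorithm makes at most $k$ queries, where $1\le k\le k_1$.

Suppose that the links which are not fixed are independent, with densities $\psi_j$. Let $\bar E$ denote expectation over independent Haar matrices conditioned to agree with $\tau$. Put

$$D(U)=\prod_i\det(I-Q_iR),\qquad L_j=\bar E\,\psi_j,$$

where $(Q_i,h_i)$ are the queries.

**Lemma 2.** *There is a measure $d\tau$, independent of the $\psi_j$, such that $(\tau,U)$ has density $D\prod\psi_j$ relative to $d\tau$ and the conditioned Haar measure. Write the density of $\tau$ as*

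$$\Lambda=\bar E\Big[D\prod\psi_j\Big]=\Theta\prod L_j.$$

*Changing one $\psi_j$ from $\psi_{a,b}$ to $1$ changes $\Theta$ by a factor $e^{\pm O(k\ell)}$, provided $\Lambda>0$.*

**Proof.** Let $N$ be the standard Gaussian density. Given $U$, the vectors $w_i$ have joint density

$$D(U)\prod_iN(w_i-Q_iRw_i-h_i).$$

The product over $i$ depends only on $\tau$. For fixed $w_i$, Haar matrices conditioned on the values $Rw_i$ have the law used in $\bar E$. This proves the first claim. (The determinant is the usual Kac–Rice factor.)

The number $\Theta$ is the mean of $D$ when each conditioned link is weighted by $\psi_j/L_j$. We couple the weighted and unweighted laws of link $j$. Let $a^\perp=a-\Pi_{Z_j}a$. Draw $V$ from the unweighted law, and independently draw $v$ distributed as $U_ja^\perp$ under the weighted law. Multiply $V$ on the left by the Householder reflection exchanging $Va^\perp$ and $v$. The reflection fixes $Y_j$, and the product has the weighted law.

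This changes $R$ by a matrix of rank at most two. Since $\|(I-Q_iR)^{-1}\|\le n^{C'}$, each determinant is positive and changes by a factor at most $(1+2n^{C'})^2$. ∎

Write $L(a,b)=\bar E\,\psi_{a,b}$ for a link with spaces $Z,Y$.

**Lemma 3.** *Let $\alpha=\max\{\|\Pi_Za\|^2,\|\Pi_Yb\|^2\}\le\bar\alpha$.*

*(i) $L(a,b)\le\exp(0.51\,d\alpha+O(k\ell^2))$.*

*(ii) Let $a',b'$ be unit vectors whose projections on $Z,Y$ are those of $a,b$ divided by $\sqrt{1+\gamma}$, where $\gamma\ge0$. Then $L(a',b')\ge\frac12e^{-d\alpha\gamma}L(a,b)$.*

**Proof.** Let $r_a,r_b$ be the distances of $a,b$ from $Z,Y$, and let $V$ be the conditioned Haar matrix. Then

$$\|Va-b\|^2=\Delta^2+r_ar_b\|u-u_0\|^2,\qquad\Delta^2=\|V\Pi_Za-\Pi_Yb\|^2+(r_a-r_b)^2.$$

Here $\Delta$ is determined by $\tau$, $u_0$ is a fixed unit vector in $Y^\perp$, and $u$ is a uniform one. Let $r=\dim Z\le2k$. Taking the ratio of the measures of two small spherical caps gives

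$$L(a,b)=(1+o(1))\,\delta^{-r}\left(\frac{(1-\Delta^2/\delta^2)_+}{r_ar_b}\right)^{(d-r-1)/2}.$$

Since $r_ar_b\ge1-\alpha$, (i) follows. In (ii), neither term of $\Delta^2$ increases, and $r_ar_b$ grows by a factor at most $1+2\alpha\gamma$. ∎

### 1.6. Overlaps of intermediate size

A sparse vector can correlate with a subspace merely because a few of its coordinates have been located. We first show that not many can be located.

Identify a pattern $\omega$ with the subset $S=\{(i,\omega_i):\omega_i\ne0\}$ of $\{1,\dots,d\}\times\{\pm1\}$. Let $\mathcal F_j$ be the space of functions

$$F(i,\sigma)=(Pz)_i+\sigma y_i,\qquad z\in Z_{j+1},\ y\in Y_j.$$

Its dimension is at most $4k$, so it has $e^{O(k\ell)}$ distinct level sets $H=\{F>1\}$. Call $\omega_j$ *spread* if every one of them satisfies

$$|S\cap H|\le(1+\epsilon)\frac p2|H|+k\ell^3.\tag{4}$$

**Lemma 4.** *Let $\omega_j$ be hidden. The probability that $\alpha_j,\alpha_{j+1}\le\bar\alpha$ and $\omega_j$ is not spread is $e^{-\Omega(k\ell^3)}$.*

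**Proof.** The proof is a compression argument, in the spirit of [9]. We delete points from an overfull set and restore their effect on the transcript by a short description.

Fix the other patterns. We may assume that $\omega=\omega_j$ is regular. Fix $m>k\ell^3$, a transcript $\tau$ and one of its level sets $H$. Call $\omega$ *bad* if $\alpha_j,\alpha_{j+1}\le\bar\alpha$, $|S\cap H|=m$, and (4) fails.

From a bad $\omega$ delete a uniformly random set $S_0\subseteq S\cap H$ of size $m'=\lceil\epsilon m/4\rceil$, obtaining $\omega'$. Since $p|H|/2\le m/(1+\epsilon)$, every $\omega'$ satisfies

$$\sum_{\omega\text{ bad}}\pi(\omega)\Pr(\omega\to\omega')\le\pi(\omega')\frac{\binom{|H|}{m'}}{\binom m{m'}}\Big(\frac p{2-2p}\Big)^{m'}\le e^{-\Omega(m)}\pi(\omega').\tag{5}$$

Consider the polytope of weights $q\in[0,\ell^3]^{S_0}$ such that

$$\sum q=m',\qquad\sum_{S_0}qF=\sum_{S_0}F\quad\text{for all }F\in\mathcal F_j.$$

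It contains $\mathbf 1$. A vertex $q$ has at most $m/\ell^3+4k+1$ nonzero entries, and $m'\le\|q\|^2\le\ell^3m$.

Put the deleted entries back, multiplied by these weights. The projections of $\omega$ on $Y_j$ and of $P|\omega|$ on $Z_{j+1}$ are unchanged. Both squared norms grow by $\|q\|^2-m'$, that is, by factors $1+\gamma$ with $0\le\gamma\le2\ell^3m/g$.

We lengthen the partners $a_j$ and $b_{j+1}$ by the corresponding factors. To $a_j$ add a vector that is supported on the first $2k+2$ coordinates and is orthogonal to $Z_j$ and to $a_j$. Treat $b_{j+1}$ likewise. (Nothing is done at a fixed or absent link.) After normalizing, Lemma 3(ii) applies at both links, with $d\bar\alpha\gamma=O(m/\ell)$. By Lemma 2, replacing the old pairs by the new ones lowers $\Lambda$ by a factor at most $e^{O(m/\ell)}$.

Given $\omega'$, the four new vectors are specified by $O(m/\ell^3)$ indices and numbers, all bounded by $n$. Round the numbers to multiples of $\delta^2$ and renormalize. Widen the radius of the two links from $\delta$ to $(1+1/d)\delta$. Each unrounded link density is then at most three times the rounded one.

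There are $e^{O(m/\ell)}$ rounded descriptions $x$, from a list that does not depend on $\tau$. Each pair $x,\omega'$ defines an experiment, with transcript density $\Lambda_{x,\omega'}$. We have shown that

$$\Lambda_\omega(\tau)\le e^{O(m/\ell)}\sum_x\Lambda_{x,\omega'}(\tau).$$

Combine this with (5), sum over $H$, and integrate over $\tau$. Each $\Lambda_{x,\omega'}$ integrates to one, so the result is $e^{-\Omega(m)}$. Finally sum over $m$. ∎

A correlation at link $j$ raises the likelihood once, but it must be present in two independent patterns. This gives the next lemma.

**Lemma 5.** *Let $\omega_{j-1}$ and $\omega_j$ be hidden. With probability $1-e^{-\Omega(k\ell^3)}$,*

$$\alpha_{j-1},\alpha_j,\alpha_{j+1}\le\bar\alpha\quad\Longrightarrow\quad\alpha_j\le\max\{\phi_k,\ \alpha_{j-1}/2,\ \alpha_{j+1}/2\}.$$

**Proof.** Fix $\tau$, an index $i\in\{j-1,j\}$ and $\beta\ge\phi_k/2$. We first show that

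$$\pi\big\{\omega_i\text{ regular and spread}:\ \|\Pi_{Y_i}b_i\|^2+\|\Pi_{Z_{i+1}}a_{i+1}\|^2\ge\beta\big\}\le e^{-0.48d\beta+O(k\ell)}.\tag{6}$$

Scale the two projections by a common factor to get $y,z$ with $\|y\|^2+\|z\|^2=\beta$. Let $F$ be $d/\sqrt g$ times the corresponding function in $\mathcal F_i$. Sums without a subscript run over all $2d$ points. Then

$$\sum F=0,\qquad\frac p2\sum F^2\le d\beta,\qquad\sum_SF\ge(1-\epsilon)d\beta.$$

Write $F=F_0+F_1$, where $F_0=\min(F,0.01)$, so that $0\le F_1\le25F^2$. In (4) the last term may be replaced by $\min(k\ell^3,|H|)$. Integrating over the level sets and using Cauchy–Schwarz,

$$\sum_SF_1\le(1+\epsilon)\frac p2\sum F_1+\Big(k\ell^3\sum F^2\Big)^{1/2}\le\frac p2\sum F_1+(25\epsilon+o(1))d\beta.$$

The last step uses $g\beta\ge k\ell^4/2$. Therefore

$$X:=\sum_SF_0-\frac p2\sum F_0\ge0.99\,d\beta.$$

On the other hand, for fixed $y,z$ and a pattern drawn from $\pi$,

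$$\ln\mathbb E\,e^X\le\frac p2\sum(e^{F_0}-1-F_0)\le\tfrac12e^{0.01}d\beta\le0.51\,d\beta.$$

Markov's inequality and a net of mesh $n^{-3}$ for $(y,z)$ give (6).

Now fix the other patterns, and fix the three overlaps up to $1/d$ at values violating the lemma. Let $\Lambda^0$ be the density of $\tau$ when the random links among $j-1,j,j+1$ are made Haar. It does not depend on $\omega_{j-1}$ or $\omega_j$. By Lemmas 2 and 3(i),

$$\Lambda\le\Lambda^0\exp\big(0.51\,d(\alpha_{j-1}+\alpha_j+\alpha_{j+1})+O(k\ell^2)\big).$$

By Lemma 4 we may assume that both patterns are regular and spread. Apply (6) to each and integrate $\Lambda^0$. The probability is at most

$$\exp\big(0.03\,d(\alpha_{j-1}+\alpha_{j+1})-0.45\,d\alpha_j+O(k\ell^2)\big)\le e^{-0.3d\phi_k}.$$

There are $O(d^3)$ choices for the three values. ∎

### 1.7. Turning on a query gradually

Lemma 5 excludes a range of overlaps. We must also show that a single query cannot jump over this range.

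Replace the last query $(Q,h)$ by $(\theta Q,\theta h)$, keeping the same $\xi$. Let $\theta$ run over an equally spaced grid in $[0,1]$ with $\lceil\delta^{-3}\rceil$ steps, and let $\alpha_j(\theta)$ be the resulting overlaps. Each grid point defines an algorithm. The grid has $e^{O(\ell^2)}$ points, so Lemma 5 holds at all of them simultaneously.

**Lemma 6.** *With probability $1-e^{-\Omega(k\ell^3)}$ the following hold for all $j$. The value $\alpha_j(0)$ exceeds the overlap before the last query by at most $\phi_k$. The values $\alpha_j(\theta)$ at neighbouring grid points differ by at most $\delta$.*

**Proof.** At $\theta=0$ we have $w=\xi$, so $Z_j$ grows by a uniformly random plane in $Z_j^\perp$. The first claim fails with probability $e^{-\Omega(d\phi_k)}$.

Given $U$ and the earlier answers, $w=(z,y)$ is Gaussian with covariance at least $I/4$. The two new vectors in $Z_j$ are $z_j$ and $U_j^Ty_j$. With probability $1-e^{-\Omega(d)}$, each is at distance at least $\sqrt d/4$ from the span of the other and the old $Z_j$. So with this probability

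$$\|\xi\|\le n,\ \text{ and the new pair has least singular value at least }1\text{ modulo the old }Z_j.\tag{7}$$

Assume (7) at every grid point. We have $\|dw/d\theta\|\le n^{O(1)}/\delta$. Hence $\Pi_{Z_j}$ and $\Pi_{Y_j}$ move by at most $n^{O(1)}\delta^2$ in one step. ∎

**Lemma 7.** *In $E_s$, with probability $1-e^{-\Omega(k\ell^3)}$, all overlaps are at most $\phi_k$.*

**Proof.** In $E_s$ both patterns of every random link are hidden. Apply Lemma 5 at the link with the largest overlap. It shows that if this overlap is at most $\bar\alpha$, then it is at most $\phi_k$.

Now run through the queries, and through the grid for each query. By Lemma 6 each step raises the largest overlap to at most $2\phi_k\le\bar\alpha$. So it remains at most $\phi_k$. ∎

### 1.8. Progress from the known end

In $E$ the vector $a_1$ is known, and an algorithm that knows $a_s$ can obtain $b_s$ with one query. We show that the same query cannot also convert $b_s$ into $a_{s+1}$. The reason is that the query is linear and the signs of $b_s$ are still nearly random. The following fact is proved in the Appendix.

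**Lemma 8.** *Let $X$ be a subspace, $a$ a unit vector, and $u\ge1$. Let $w_1,\dots,w_m$, $m\le n$, have norms at most $1/\delta$, each at distance at least $\delta$ from the span of $X$ and the others. Suppose that the projection of $a$ on the span of $X$ and any set of at most $u\ell^3$ of the $w_i$ has squared norm at most $\beta$. Then, for independent uniform signs $\sigma_i$, the projection of $a$ on the span of $X$ and $\sum\sigma_iw_i$ has squared norm at most $3\beta$ with probability $1-4e^{-\Omega(u)}$.*

**Lemma 9.** *In $E$, let an algorithm make at most $K$ moderate queries, and let $1\le s<K$. The probability that $\alpha_s\le\phi_K$ before the last query and $\alpha_{s+1}>\bar\alpha/2$ after it is at most $e^{-t}$.*

**Proof.** We may add (7) to the event, at a cost $e^{-\Omega(d)}$. Let $\tau$ be the transcript before the last query $(Q,h)$. Let $Z,Y$ be its spans at link $s$, and let $\Pi=I-\Pi_Y$.

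*Step 1: cutting the link.* In a *reference experiment*, replace $U_s$ by an independent Haar matrix $V$ and generate $\tau$. Put $v^\circ=V(a_s-\Pi_Za_s)$. Then form $U_s$ from $V$ as in the proof of Lemma 2, by the reflection exchanging $v^\circ$ with a vector $v$. This vector satisfies $\|v-\Pi b_s\|\le\delta$. Answer the last query using this $U_s$. (Outcomes with $L_s=0$ are discarded.)

By Lemmas 2 and 3(i), on the event $\alpha_s\le\phi_K$ the law of the patterns, $\tau$, $U$ and $\xi$ in $E$ is at most $e^{0.51t+O(K\ell^2)}\le e^t$ times their law here. So it suffices to prove a bound $e^{-3t}$ in the reference experiment.

There, given its support, the signs of $\omega_s$ are uniform and independent of $\tau,V,\xi$, the other patterns and the other links. In particular $b_s^Tv^\circ\le1/4$ with probability $1-e^{-\Omega(g)}$. We may therefore assume $\|v-v^\circ\|\ge1$.

*Step 2: a rank two correction.* Let $R^\circ$ be $R$ with $V$ in place of $U_s$. Put $G=(I-QR^\circ)^{-1}$ and $w^\circ=G(h+\xi)$. For $x\in R^d$, let $e_1(x)$ have $y_s$-component $\Pi x$, and let $e_2(x)$ have $z_s$-component $V^T\Pi x$. Their other components are zero.

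The range of $R-R^\circ$ lies in the span of $e_1(v-v^\circ)$ and $e_2(v-v^\circ)$. So the last answer is

$$w=w^\circ+GQ(R-R^\circ)w=w^\circ+\sum_{l=1,2}\lambda_l\,GQ\,e_l(v-v^\circ),\qquad|\lambda_l|\le n^{O(1)}.$$

For $w=(z,y)$ let $\zeta_1(w)=z_{s+1}$ and $\zeta_2(w)=U_{s+1}^Ty_{s+1}$. Define four matrices by $A_{il}x=\zeta_i(GQ\,e_l(x))$. Let $X_1$ be the span of the old $Z_{s+1}$, $\zeta_1(w^\circ)$ and $\zeta_2(w^\circ)$. None of these depends on the signs. By (7), every unit vector in the new $Z_{s+1}$ has the form

$$x_1+A(b_s-v^\circ)+O(\delta n^{O(1)}),\qquad x_1\in X_1.\tag{8}$$

Here $A$ is a combination of the $A_{il}$ whose coefficients are multiples of $\delta$ bounded by $n^{O(1)}$. There are $e^{O(\ell^2)}$ such matrices $A$.

*Step 3: few columns do not help.* Fix a set $I$ of at most $t\ell^4$ coordinates. Conditioned on $V$ and the earlier links and patterns, interaction with $R^\circ$ is the experiment $E_s$. Consider an algorithm in $E_s$ that makes all the original queries, and then the queries

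$$(Q,\ \delta^{-1}Q\,e_l(x)),\qquad l=1,2,$$

where $x$ runs over $v^\circ$ and the coordinate vectors indexed by $I$. It makes at most $k_1$ queries. Its space $Z_{s+1}$ contains $X_1$. Except with probability $e^{-\Omega(d)}$, it also contains each $A_{il}x$ up to an error $\delta n^{O(1)}$.

Apply Lemma 7, and take a union bound over the $e^{O(k_1\ell)}$ sets $I$. With probability $1-e^{-\Omega(k_1\ell^3)}$,

$$|a_{s+1}^T(x_1+A(x+\eta v^\circ))|\le\sqrt{\phi_{k_1}}\,\|x_1+A(x+\eta v^\circ)\|+\delta n^{O(1)}(\|x\|+|\eta|)\tag{9}$$

for all $A$, all $x_1\in X_1$, all real $\eta$, and all $x$ with at most $t\ell^4$ nonzero entries. This event does not depend on the signs.

*Step 4: random signs.* Fix $A$ and work in $R^d\times R^d\times R$. Let $X$ be spanned by $X_1\times0\times0$ and $(Av^\circ,0,\sqrt\delta)$. Let the vectors $w_i$ be $(Ax,\sqrt\delta\,x,0)$, where $x$ runs over the coordinate vectors in the support of $\omega_s$.

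By (9), Lemma 8 applies with $a=(a_{s+1},0,0)$, $u=t\ell$ and $\beta=4\phi_{k_1}$. Its conclusion holds for all $A$ with probability $1-e^{-\Omega(t\ell)}$. Every vector (8), padded with zeros, is within $O(\sqrt\delta)$ of the span of $X$ and $\sum\sigma_iw_i$. Hence $\alpha_{s+1}\le13\phi_{k_1}\le\bar\alpha/2$. The failure probabilities add up to less than $e^{-3t}$. ∎

**Proof of Theorem 2.** By Lemma 1 we may assume that the algorithm makes moderate noisy queries. Add one last query with $Q=0$, in which $h$ has $y_j$-component $n^2y_j$ for $j\ge K/2$. (We may take $C'\ge3$.)

Let $s_i=1+i(\lceil\log_2n\rceil+1)$. We show that with probability $1-o(1)$, after $i$ queries, $\alpha_j\le\phi_K$ for all $j\ge s_i$. This is clear for $i=0$. Assume it for $i$, put $s=s_i$, and turn on the next query gradually. We use Lemmas 5 and 6 with $k=K$.

By Lemma 9, $\alpha_{s+1}(\theta)\le\bar\alpha/2$ at every grid point. Put $m_r=\max_{j\ge r}\alpha_j(\theta)$. At any grid point where $m_{s+1}\le\bar\alpha$, Lemma 5 gives

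$$m_{r+1}\le\max\{\phi_K,\ m_r/2\}\qquad(r\ge s+1),\tag{10}$$

and so $m_{s+1}\le\bar\alpha/2$. By Lemma 6, the condition $m_{s+1}\le\bar\alpha$ holds at $\theta=0$ and passes from each grid point to the next. Thus (10) holds at $\theta=1$. Since $\phi_K\ge1/n$, this proves the claim for $i+1$.

After at most $K/(5\ell)+1$ queries we still have $s_i\le K/2$. For $j\ge K/2$ the last query puts a vector within $1/n$ of $y_j$ into $Y_j$. Hence $|y_j^Tb_j|\le2\sqrt{\phi_K}+1/n\le1/10$. ∎

## 2. Linear Programming

### 2.1. Introduction

We now consider the problem

$$\min\ \mathbf 1^Tx\qquad\text{s.t. } Ax=b,\quad x\ge0,$$

where $x\in R^n$ and $b$ is known. A *least squares solve* takes a positive definite weight $M$ and vectors $y,r$. It returns the exact minimizer of $\|x-y\|_M^2$ subject to $Ax=r$, together with its Lagrange multipliers. The local optimizations of the standard interior point methods have this form, with $M$ diagonal. They use about $\sqrt n$ solves per digit of accuracy [15], or about $\sqrt{\operatorname{rank}A}$ up to logarithmic factors [12].

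**Theorem 3.** *For all large $n$ there are a unit vector $b$ and a random real matrix $A$ with the following properties. With probability $1-o(1)$ the program is feasible and the singular values of $A$ lie in $[1,2]$. Fix a constant $C$, and let a randomized algorithm access $A$ only through at most $n^{1/5}/(\ln n)^5$ least squares solves, with weights of condition number at most $n^C$. Then it has probability $o(1)$ of finding $x\ge0$ with*

$$\|Ax-b\|\le n^{-2},\qquad\mathbf 1^Tx\le\mathrm{OPT}+n^{-2}.\tag{11}$$

Section 2.2 gives the program. Section 2.3 shows that every point satisfying (11) reveals the whole chain.

### 2.2. The linear program

We use the variables and the map $J$ of section 1.3, and assume (1). (If (1) fails, $A$ is chosen arbitrarily.) Then $W$ is the graph of a matrix $U'$ with $\|U'-U\|\le n^{-19}$. For $Jx=(z,y)$ put

$$Ax=(u_0,\ y-U'z),\qquad b=(b_0,0).$$

Since $AA^T=\mathrm{diag}(I,\,I+U'U'^T)$, the singular values lie in $[1,2]$.

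A least squares solve costs one projection. Indeed, the point whose $u$-coordinates are $r$ and whose other coordinates vanish satisfies $Ax=r$, so we may assume $r=0$. The constraints are then $u_0=0$ and $Jx\in W$. Minimizing first over the known space $\{u_0=0,\ Jx=0\}$ leaves a projection onto $W$. Its weight is a Schur complement of a restriction of $M$, and is no worse conditioned than $M$. The multipliers are read from the $u$-coordinates of $M(y-x)$.

The objective is $\sqrt2\sum_j\mathbf 1^Tv_j+\sum_jt_j$, plus the dummy variables. The constraints $x_j^\pm\ge0$ say that $v_j\ge|u_j|$.

Define $\gamma_j$ by (3) with $\rho=1$. Given $u_1,\dots,u_K$, set $u_0=b_0$, $v_j=|u_j|$ and $t_j=0$, and map $(u_1,\dots,u_K)$ to $U'z$. This map sends the set $\{\|u_j-\gamma_jb_j\|\le jn^{-17}\text{ for all }j\}$ into itself. By Brouwer's theorem it has a fixed point, which is feasible. Hence

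$$\mathrm{OPT}\le\sqrt2\sum_{j=0}^K\gamma_j\|b_j\|_1+n^{-10}.\tag{12}$$

### 2.3. Points close to the optimum

**Lemma 10.** *Assume (1). Every $x\ge0$ satisfying (11) has $\|u_K-\gamma_Kb_K\|=O(1/n)$.*

**Proof.** We construct a dual solution. Let $N_j=d\nu_j$, so that $\|b_j\|_1=\sqrt{N_j}$. Put

$$\beta_{K+1}=0,\qquad\beta_j=\sqrt{N_j}+\sqrt{1-\nu_j}\,\beta_{j+1}.$$

Then $\beta_0=\sum\gamma_j\|b_j\|_1$, and every $\beta_j$ is at most $2K\sqrt g$.

The vector $\mathbf 1+\beta_{j+1}a_{j+1}$ has entries $\beta_j/\sqrt{N_j}\ge1$ on the support of $\omega_j$. Its other entries equal

$$1-\frac{\beta_{j+1}\nu_j}{\sqrt{N_j(1-\nu_j)}}\ge\frac12.$$

Since $v_j\ge|u_j|$, it follows that

$$\mathbf 1^Tv_j+\beta_{j+1}a_{j+1}^Tv_j\ge\beta_jb_j^Tu_j+\tfrac12\|v_j-|u_j|\|_1.\tag{13}$$

By (11) and (12), $\|x\|\le n$. So $\|u_0-b_0\|\le n^{-2}$ and $\|u_j-U_jz_j\|\le2n^{-2}$. Since $a_{j+1}\perp\mathbf 1$, this gives $b_{j+1}^Tu_{j+1}=a_{j+1}^Tv_j+O(n^{-2})$.

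Sum (13) over $j$. The terms containing $\beta_1,\dots,\beta_K$ cancel, up to an error $O(K^2\sqrt g\,n^{-2})=O(1/n)$. Comparing with (11) and (12),

$$\sum_j\|v_j-|u_j|\|_1+\sum_jt_j=O(1/n).$$

Finally,

$$\|u_{j+1}-\gamma_{j+1}b_{j+1}\|\le\|u_j-\gamma_jb_j\|+\|v_j-|u_j|\|_1+t_{j+1}+O(n^{-2}),$$

and summing over $j$ proves the lemma. ∎

**Proof of Theorem 3.** The algorithm is simulated by at most $K/(5\ell)$ projections. If it succeeds and (1) holds, then by Lemma 10 the direction of $u_K$ has inner product $1-o(1)$ with $b_K$. By Theorem 2 this has probability $o(1)$. ∎

## 3. Conclusions

No choice of ellipsoids or weights, deterministic or random, reduces convex quadratic programming to a subpolynomial number of black-box linear solves. The same holds for linear programming with polynomially conditioned weights. For our quadratic programs the bound $K/(5\ell)$ is tight up to a factor $O(\log n)$, because accelerated projected gradient descent reaches the required accuracy with $O(K)$ products.

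The exponent $1/5$ does not match the exponent $1/2$ of path following, and we do not claim that it is optimal. It also remains open whether the restriction on the weights in Theorem 3 can be removed, and whether a similar bound holds for the multicommodity flow programs of [11].

These are oracle bounds for real data. They say nothing about the arithmetic cost of an algorithm that reads the matrix or reuses an explicit factorization. The recent linear programming algorithm of [10], for example, works with the entries of a few explicit inverses.

## Appendix

### Random signs

**Proof of Lemma 8.** We choose columns greedily, much as in adaptive column sampling [8]. Maintain a set $I$, initially empty, and let $X_I$ be the span of $X$ and the $w_i$ with $i\in I$. Let $\bar w_i=w_i-\Pi_{X_I}w_i$, let $N$ be the Gram matrix of the $\bar w_i$, and let $\Phi=\operatorname{tr}N$. Apply the following rules for as long as possible.

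(1) If $(a^T\bar w_i)^2>(\beta/u)\|\bar w_i\|^2$ for some $i$, add $i$ to $I$. This raises $\|\Pi_{X_I}a\|^2$ by more than $\beta/u$.

(2) If $\|N\|_F^2>\Phi^2/(4u)$, add the index that lowers $\Phi$ most. Adding $i$ lowers $\Phi$ by $\sum_jN_{ij}^2/N_{ii}$. The mean of this quantity with weights $N_{ii}/\Phi$ is $\|N\|_F^2/\Phi$. So $\Phi$ is multiplied by at most $1-1/(4u)$.

While $|I|\le u\ell^3$, the hypothesis allows at most $u$ uses of rule (1). Until $I$ contains every index, $\delta^2\le\Phi\le n/\delta^2$, so rule (2) is used $O(u\ell^2)$ times. The process therefore stops with $|I|\le u\ell^3$ and $\|\Pi_{X_I}a\|^2\le\beta$. If $I$ contains every index we are done.

Otherwise let $\bar w=\sum\sigma_i\bar w_i$. Since rule (1) does not apply, $\sum(a^T\bar w_i)^2\le\beta\Phi/u$. By Hoeffding's inequality, $(a^T\bar w)^2\le\beta\Phi$ with probability at least $1-2e^{-u/2}$.

Since rule (2) does not apply, the eigenvalues of $N$ above $\Phi/u$ sum to at most $\Phi/4$. Removing them leaves a matrix $N'\preceq N$ with $\operatorname{tr}N'\ge3\Phi/4$ and $\|N'\|\le\Phi/u$. For a positive semidefinite $N'$, the Hanson–Wright inequality [16] gives

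$$\Pr\big(\sigma^TN'\sigma\le\tfrac23\operatorname{tr}N'\big)\le2\exp\big(-\Omega(\operatorname{tr}N'/\|N'\|)\big).$$

Thus $\|\bar w\|^2\ge\Phi/2$ with probability $1-2e^{-\Omega(u)}$.

When both events hold, the projection of $a$ on the span of $X_I$ and $\bar w$ has squared norm at most $\beta+2\beta$. This span contains $X$ and $\sum\sigma_iw_i$. ∎
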